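\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{geometry}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{fact}{Fact}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{claim}{Claim}

\title{On welfare lower bounds that characterize\\ top trading cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study deterministic mechanisms that allocate $n$ objects to $n$ agents with strict preferences. A \emph{welfare lower bound} promises each agent a minimal allotment that depends only on his own preference. \emph{Individual rationality}, \emph{queuewise rationality}, and the \emph{center lower bound} are examples.

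We find all lower bounds that, together with \emph{strategy-proofness} and \emph{Pareto efficiency}, single out one mechanism, provided that this mechanism is \emph{non-bossy}. They are exactly the \emph{tight} bounds, under which every set of $k$ objects is guaranteed to exactly $k$ agents (Theorem~\ref{thm:main}). Sufficiency is essentially due to \citet{hashimoto2018}; necessity is new.
In multi-center allocation problems with at least two centers, we show that \emph{queuewise rationality} cannot be replaced by any weaker lower bound in the characterization of top trading cycles (TTC), even if \emph{internal fairness} is added (Theorem~\ref{thm:qr}). This disproves Theorem~3 of \citet{chengfeng2025}.
Finally, if agents may be listed at two centers and $n\geq 3k+5$, there are lists for which no property involving at most $k$ agents at a time characterizes TTC, even among \emph{group strategy-proof} and \emph{Pareto efficient} mechanisms (Theorem~\ref{thm:local}).
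\end{abstract}

\section{Introduction}
We consider object allocation problems in which each participant is promised a minimal level of welfare. In a housing market \citep{shapley1974}, the promise is that nobody ends up with an object worse than his own. \citet{ma1994} shows that this promise leaves the designer no freedom: the top-trading-cycles mechanism (TTC) is the only \emph{strategy-proof} and \emph{Pareto efficient} mechanism that keeps it.

In an organ transplant network, objects belong to centers, and each center ranks its own patients. Several promises are then possible. \emph{Queuewise rationality} promises the $k$-th patient of a center an object at least as good as his $k$-th favorite among that center's objects. \citet{ekici2024b} shows that it again leads to a unique mechanism, a version of TTC. \citet{chengfeng2025} consider a much weaker promise, the \emph{center lower bound}, under which a patient gets an object at least as good as the worst object of his center. They state that it also leads to TTC, provided that nobody envies a lower-ranked member of his own center.

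These statements raise a general question. Which promises determine a mechanism, and which leave the designer a choice? Earlier results treat particular promises and give sufficient conditions. We ask for the full list.

\subsection{Overview of the paper}
Throughout, preferences are strict, mechanisms are deterministic, and there are as many objects as agents. A \emph{lower bound} is any rule that names, for each agent and each of his preferences, the worst object he may receive. It \emph{guarantees} a set $A$ of objects to an agent if some report forces his allotment to lie in $A$. At most $|A|$ agents can be guaranteed $A$. We call the bound \emph{tight} if this number is reached for every $A$.

Our main result (Theorem~\ref{thm:main}) has two parts. A tight bound is met by exactly one \emph{strategy-proof} and \emph{pair efficient} mechanism, which is a TTC mechanism. A bound that is not tight, and that is met by some \emph{strategy-proof}, \emph{Pareto efficient}, and \emph{non-bossy} mechanism, is met by at least two \emph{strategy-proof} and \emph{Pareto efficient} mechanisms. The tight bounds therefore give all characterizations in the style of Ma's theorem whose target is \emph{non-bossy}. This covers every hierarchical exchange mechanism of \citet{papai2000} and every trading cycles mechanism of \citet{pycia2017}. We do not settle whether a lower bound can single out a bossy mechanism.

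The main step is a construction that withdraws one guarantee from a TTC mechanism and keeps all the others, together with \emph{strategy-proofness} and \emph{Pareto efficiency}. The construction can be made to respect the centers' priorities. Hence, with at least two centers, no lower bound weaker than \emph{queuewise rationality} characterizes TTC, even with the help of \emph{internal fairness} (Theorem~\ref{thm:qr}). In particular, the characterization through the \emph{center lower bound} is false, except when there is a single center or every center has a single member.

When no lower bound suffices, one may turn to fairness properties that compare two or a few agents. We show that these may fail as well once the centers' lists overlap. For $n\geq 3k+5$, we construct lists, with each agent on at most two of them, for which another \emph{group strategy-proof} and \emph{Pareto efficient} mechanism satisfies every property of TTC that involves at most $k$ agents at a time (Theorem~\ref{thm:local}).

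\subsection*{Organization}
Section~\ref{sec:lit} reviews earlier work, and Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} contains the classification. Section~\ref{sec:qr} treats multi-center problems, and Section~\ref{sec:local} treats overlapping lists. Section~\ref{sec:con} closes with an application to imbalanced centers and an open question. Two elementary lemmas are proved in Appendix~\ref{app}.

\section{Related literature}\label{sec:lit}
Our starting point is \citet{chengfeng2025}, whose Theorem~3 we revisit in Section~\ref{sec:qr}. Our counterexample does not concern their other theorems.

\subsection*{Lower bounds}
The closest result is that of \citet{hashimoto2018}. In a model where agents may remain unassigned, he characterizes the \emph{strategy-proof} and \emph{Pareto efficient} mechanisms that meet the \emph{identical preferences lower bound} \citep{moulin1990}. They are TTC mechanisms whose inheritance structure satisfies a symmetry condition. Our tight bounds are the identical preferences lower bounds of the corresponding mechanisms in our model (Corollary~\ref{cor:iplb}). Thus, with \emph{Pareto efficiency}, part~(a) of Theorem~\ref{thm:main} is essentially his result. We obtain it under \emph{pair efficiency} by the cycle-shortening argument of \citet{ekici2024a}, which \citet{chengfeng2025} also use. \citet{fengcoreno2026} employ the same bound to characterize serial dictatorships, and \citet{ekiciyenmez2026} characterize TTC in housing markets by weak rationality conditions for individuals and pairs.

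These papers show that given properties are sufficient. Our contribution is the converse, over all lower bounds. Its proof uses the classification of \citet{pycia2017}. The construction in Section~\ref{sec:withdraw} borrows the idea of their brokers, who may trade an object but not simply take it. Unlike their mechanisms, ours may be bossy. The device of letting the reports of agents who are already served select a mechanism for the others goes back to \citet{satterthwaite1981}.

\subsection*{Fairness}
\citet{morrill2015} characterizes the priority-based TTC of \citet{abdulkadiroglu2003} through \emph{justness}, on which the \emph{external fairness} of \citet{chengfeng2025} is modeled. Both properties refer to what the mechanism would do at other profiles. Theorem~\ref{thm:local} shows that, for general priorities, they cannot be replaced by a test on the preferences and allotments of a few agents. Such tests are studied by \citet{grigoryan2023}, who ask how many agents are needed to detect a deviation from an announced mechanism. In our theorem the deviation is itself a \emph{group strategy-proof} and \emph{Pareto efficient} mechanism.

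\section{Model}\label{sec:model}
\subsection{Allocation problems}
There are a set $N$ of agents and a set $O$ of objects, with $|N|=|O|=n$. An \emph{allocation} is a bijection from $N$ to $O$. Each agent $i$ has a linear order $R_i$ over $O$, with strict part $P_i$. Let $\mathcal R$ be the set of all such orders. An agent \emph{ranks $A$ on top} if he prefers every object in $A$ to every object outside $A$. We write $A+o$ for $A\cup\{o\}$ and $A-o$ for $A\setminus\{o\}$.

In a \emph{multi-center allocation problem} \citep{ekici2024b}, agents and objects are partitioned into centers $(N_c,O_c)_{c\in C}$ with $|N_c|=|O_c|\geq1$, and center $c$ has a strict priority $\succ_c$ over $N_c$. Section~\ref{sec:main} does not use this structure.

\subsection{Mechanisms and their properties}
A \emph{mechanism} $f$ selects an allocation $f(R)$ for each $R\in\mathcal R^N$. Agent $i$ \emph{envies} agent $j$ at $R$ if $f_j(R)\mathbin{P_i}f_i(R)$.

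\medskip\noindent\textbf{Strategy-proofness}. For all $R$, $i$, and $R'_i$, we have $f_i(R)\mathbin{R_i}f_i(R'_i,R_{-i})$.

\medskip\noindent\textbf{Non-bossiness}. If $f_i(R'_i,R_{-i})=f_i(R)$, then $f(R'_i,R_{-i})=f(R)$.

\medskip\noindent\textbf{Pareto efficiency}. At no profile $R$ does every agent weakly prefer some allocation $y\neq f(R)$ to $f(R)$.

\medskip\noindent\textbf{Pair efficiency}. At no profile do two agents envy each other.

\medskip\noindent\textbf{Internal fairness} (multi-center problems). If $i\succ_c j$ for some center $c$, then $i$ never envies $j$.

\medskip
\emph{Pareto efficiency} implies \emph{pair efficiency}. \emph{Strategy-proofness} and \emph{non-bossiness} together are equivalent to \emph{group strategy-proofness} \citep{papai2000}.

\subsubsection*{Lower bounds and guarantees}
A \emph{lower bound} is a list $\lambda=(\lambda_i)_{i\in N}$ of arbitrary functions $\lambda_i:\mathcal R\to O$. A mechanism $f$ \emph{meets} $\lambda$ if $f_i(R)\mathbin{R_i}\lambda_i(R_i)$ for all $R$ and $i$. We say that $\lambda$ \emph{characterizes} $f$ if $f$ is the only \emph{strategy-proof} and \emph{Pareto efficient} mechanism that meets $\lambda$. Note that the competitors of $f$ are allowed to be bossy.

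A \emph{guarantee map} is a function $\varphi:2^O\to2^N$ such that $\varphi(\emptyset)=\emptyset$, $\varphi(O)=N$, and $\varphi(A)\subseteq\varphi(B)$ whenever $A\subseteq B$. We write $\psi\subseteq\varphi$ if $\psi(A)\subseteq\varphi(A)$ for all $A$. The guarantee map of a lower bound $\lambda$ is
\[
\varphi_\lambda(A)=\bigl\{i\in N \bigm| \text{for some }R_i\in\mathcal R,\ \{o\mid o\mathbin{R_i}\lambda_i(R_i)\}\subseteq A\bigr\}.
\]
The guarantee map of a mechanism $f$ is
\[
\varphi_f(A)=\bigl\{i\in N \bigm| \text{for each }R\text{ there is }o\in A\text{ with }f_i(R)\mathbin{R_i}o\bigr\}.
\]
We say that $f$ \emph{honors} $\varphi$ if $\varphi\subseteq\varphi_f$. An agent in $\varphi_f(A)$ who ranks $A$ on top receives an object in $A$. Since all these agents can do so at once,
\begin{equation}\label{eq:count}
|\varphi_f(A)|\leq|A|\quad\text{for each }A\subseteq O.
\end{equation}

\begin{lemma}\label{lem:bound}
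A \textbf{strategy-proof} mechanism meets $\lambda$ if and only if it honors $\varphi_\lambda$.
\end{lemma}

A set $A$ is \emph{tight} for $\varphi$ if $|\varphi(A)|=|A|$. The map $\varphi$ is \emph{tight} if every set is tight for it, and $\lambda$ is \emph{tight} if $\varphi_\lambda$ is.

\begin{example}\label{ex:bounds}
Consider a multi-center problem. Under \emph{queuewise rationality}, the bound of the $k$-th agent of center $c$ is his $k$-th favorite object in $O_c$. Its guarantee map is
\[
\varphi^Q(A)=\bigcup_{c\in C}\{\text{the }|A\cap O_c|\text{ highest-priority agents of }N_c\},
\]
which is tight. With single-member centers, this is \emph{individual rationality} in a housing market. Under the \emph{center lower bound}, the bound of each member of $c$ is his worst object in $O_c$. Its guarantee map sends $A$ to the union of the sets $N_c$ with $O_c\subseteq A$. It is tight only if every center has one member. \hfill$\diamond$
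\end{example}

\subsection{Top trading cycles}
An \emph{ownership structure} consists of a family $\Sigma$ of partial allocations, containing the empty one, and an unassigned \emph{owner} $\omega(\sigma,o)\in N$ for each $\sigma\in\Sigma$ and each object $o$ unassigned at $\sigma$. We require two conditions.
\begin{itemize}
\item \emph{Closure.} If $\sigma\in\Sigma$ and distinct agents $i_1,\dots,i_K$ satisfy $\omega(\sigma,x_t)=i_{t+1}$ for all $t$ (mod $K$), then assigning each $x_t$ to $i_t$ extends $\sigma$ to a member of $\Sigma$.
\item \emph{Persistence.} If $\sigma'\in\Sigma$ extends $\sigma\in\Sigma$ and leaves both $o$ and $\omega(\sigma,o)$ unassigned, then $\omega(\sigma',o)=\omega(\sigma,o)$.
\end{itemize}

\noindent\rule{\columnwidth}{1pt}
\paragraph{Top Trading Cycles Algorithm:}
\begin{description}
\item[Step $0$:] Start from the empty partial allocation.
\item[Step $\tau$ $(\geq1)$:] Draw an arc from each unassigned object to its owner, and from each unassigned agent to his favorite unassigned object. Choose a cycle and \emph{execute} it: each of its agents is assigned the object he points to.
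\item[Termination:] Stop when everyone is assigned.
\end{description}
\noindent\rule{\columnwidth}{1pt}
\medskip

The next lemma is standard \citep{papai2000,pycia2017}.

\begin{lemma}\label{lem:ttc}
For each ownership structure, the outcome does not depend on the order in which cycles are executed. The resulting mechanism is \textbf{strategy-proof}, \textbf{non-bossy}, and \textbf{Pareto efficient}.
\end{lemma}

Each tight map $\varphi$ defines an ownership structure. Let $\Sigma$ consist of the partial allocations that assign some set $A$ of objects to the agents $\varphi(A)$. At such a partial allocation, let $o\notin A$ be owned by
\[
\omega(A,o)\equiv\text{the unique agent in }\varphi(A+o)\setminus\varphi(A).
\]
\emph{Persistence} follows from the monotonicity of $\varphi$. For \emph{closure}, let $D$ be the set of objects of a cycle. Then $\varphi(A\cup D)$ contains $\varphi(A)$ and the $|D|$ agents of the cycle, and by tightness it contains nobody else. We call the resulting mechanism $TTC^\varphi$.

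This mechanism honors $\varphi$. Indeed, let $i\in\varphi(B)$, and let $A$ be the set of objects assigned before the step at which $i$ is served. Since $i\notin\varphi(A)$, we have $B\not\subseteq A$. So some object of $B$ is still available when $i$ receives his favorite remaining object.

In a multi-center problem, $TTC^{\varphi^Q}$ lets each object point to the highest-priority remaining member of its center. This is the mechanism of \citet{ekici2024b}, and we denote it by $TTC$. It is \emph{internally fair}, since the members of a center are served in order of priority.

\section{Main characterization}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $\lambda$ be a lower bound.
\begin{itemize}
\item[(a)] If $\lambda$ is tight, then $TTC^{\varphi_\lambda}$ is the only \textbf{strategy-proof} and \textbf{pair efficient} mechanism that meets $\lambda$.
\item[(b)] If $\lambda$ is not tight and is met by some \textbf{strategy-proof}, \textbf{Pareto efficient}, and \textbf{non-bossy} mechanism, then it is met by at least two \textbf{strategy-proof} and \textbf{Pareto efficient} mechanisms.
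\end{itemize}
Hence, $\lambda$ characterizes a \textbf{non-bossy} mechanism if and only if $\lambda$ is tight.
\end{theorem}

The theorem also tells us which mechanisms admit such a characterization. The \emph{identical preferences lower bound} of $f$ is given by $\lambda_i(R_i)=f_i(R_i,\dots,R_i)$: it is what $i$ would receive if everybody had his preference.

\begin{corollary}\label{cor:iplb}
Let $f$ be \textbf{group strategy-proof} and \textbf{Pareto efficient}. Some lower bound characterizes $f$ if and only if $f$ meets its identical preferences lower bound. All lower bounds that characterize $f$ have the same guarantee map, namely $\varphi_f$.
\end{corollary}

\begin{proof}
Suppose that $\lambda$ characterizes $f$. By Theorem~\ref{thm:main}, $\varphi\equiv\varphi_\lambda$ is tight and $f=TTC^\varphi$. By (\ref{eq:count}), $\varphi=\varphi_f$. If everybody has the ranking $o_1,\dots,o_n$, then $o_k$ goes to an agent in $\varphi(\{o_1,\dots,o_k\})$. With this ranking, that agent always receives an object at least as good as $o_k$. So $f$ meets its identical preferences lower bound.

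Conversely, suppose that $f$ meets its identical preferences lower bound $\lambda$. Take a common preference that ranks $A$ on top. The $|A|$ agents who then receive objects in $A$ belong to $\varphi_\lambda(A)$. By Lemma~\ref{lem:bound} and (\ref{eq:count}), $\lambda$ is tight, and so it characterizes $f$.
\end{proof}

By Lemma~\ref{lem:bound}, we may work with guarantee maps in the proof of Theorem~\ref{thm:main}. For brevity, we say that a mechanism \emph{implements} $\varphi$ if it is \emph{strategy-proof}, is \emph{Pareto efficient}, and honors $\varphi$.

\subsection{Proof of Theorem~\ref{thm:main}(a)}
Let $\varphi$ be tight. We have seen that $TTC^\varphi$ implements $\varphi$. Let $f$ be \emph{strategy-proof} and \emph{pair efficient}, and let it honor $\varphi$.

Let $S=\varphi(A)$. We say that a partial profile $R_S$ \emph{secures} $A$ if $f$ assigns $A$ to the agents in $S$ at every profile that extends $R_S$.

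\begin{claim}\label{claim:cycle}
Suppose that $R_S$ secures $A$ and that $R$ extends $R_S$. Let $i_1,\dots,i_K$ be distinct agents such that, for each $t$ (mod $K$), the favorite object $x_t$ of $i_t$ in $O\setminus A$ satisfies $\omega(A,x_t)=i_{t+1}$. Then $f_{i_t}(R)=x_t$ for all $t$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{claim:cycle}]
All profiles in this proof extend $R_S$, so agents outside $S$ receive objects outside $A$. If $i=\omega(A,o)$ ranks $A+o$ on top, he receives an object in $A+o$, which must be $o$. By \emph{strategy-proofness},
\begin{equation}\label{eq:ir}
\omega(A,o)\text{ always receives an object that he finds at least as good as }o.
\end{equation}

We use induction on $K$. The case $K=1$ follows from (\ref{eq:ir}). Let $K\geq2$, and suppose, without loss of generality, that $f_{i_1}(R)\neq x_1$. Let
\[
R'_{i_1}:x_1,x_K,\dots\qquad\text{and}\qquad R'_{i_K}:x_K,x_1,\dots
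\]
By \emph{strategy-proofness}, $i_1$ does not receive $x_1$ at $(R'_{i_1},R_{-i_1})$. Since he owns $x_K$, he receives $x_K$ by (\ref{eq:ir}). Thus $i_K$ does not receive $x_K$ at this profile.

Let $R'$ be the profile at which $i_K$ also switches to $R'_{i_K}$. By \emph{strategy-proofness}, $f_{i_K}(R')\neq x_K$. If $i_K$ ranked $x_1$ first instead, then $i_2,\dots,i_K$ would form a cycle with $K-1$ agents, and he would receive $x_1$ by the induction hypothesis. Hence $f_{i_K}(R')=x_1$. By (\ref{eq:ir}), $f_{i_1}(R')=x_K$. So $i_1$ and $i_K$ envy each other at $R'$, a contradiction.
\end{proof}

Fix $R$ and run $TTC^\varphi$. The empty profile secures $\emptyset$. Suppose that the preferences of the agents served so far secure the objects assigned so far. By Claim~\ref{claim:cycle}, $f$ executes the next cycle, whatever the agents who remain after it report. The supposition therefore holds at the next step too. By induction, $f(R)=TTC^\varphi(R)$. \qed

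\subsection{Withdrawing one guarantee}\label{sec:withdraw}
Let $\varphi$ be tight and $n\geq2$. Fix $a\in O$, and let $\varphi(\{a\})=\{i\}$. Define $\varphi^-$ by $\varphi^-(\{a\})=\emptyset$ and $\varphi^-(A)=\varphi(A)$ for all other $A$. We construct a mechanism other than $TTC^\varphi$ that implements $\varphi^-$.

For $o\neq a$, let $s(o)\equiv\omega(\{a\},o)$ be the owner of $o$ once $i$ has left with $a$. Fix a set $J\subseteq N\setminus\{i\}$ that does not contain all the agents $s(o)$. The choice $J=\emptyset$ is enough for Theorem~\ref{thm:main}; another choice is used in Section~\ref{sec:qr}.

Given $R$, let $G(R)$ be the following directed graph on the objects and the agents other than $i$.
\begin{itemize}
\item Each object $o\neq a$ points to $s(o)$. Object $a$ points nowhere.
\item Each agent outside $J$ points to his favorite object in $O$.
\item Each agent in $J$ points to his favorite object in $O-a$.
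\end{itemize}
Call $R$ \emph{critical} if $i$ ranks $a$ first and $G(R)$ has no cycle.

\noindent\rule{\columnwidth}{1pt}
\paragraph{The mechanism $h$:}
\begin{description}
\item[If $R$ is not critical,] let $h(R)=TTC^\varphi(R)$.
\item[If $R$ is critical,] let $b$ be the second choice of $i$, and follow the path from $b$ in $G(R)$. It ends at $a$. Assign $b$ to $i$, and assign to each agent on the path the object he points to. Then continue the algorithm of $TTC^\varphi$ from this partial allocation.
\end{description}
\noindent\rule{\columnwidth}{1pt}
\medskip

To see that the continuation is defined, let $D$ be the set of objects on the path. The agents served first are $i$ and the $|D|-1$ distinct agents $s(o)$ with $o\in D-a$. They all belong to $\varphi(D)$, because $\varphi(\{a,o\})\subseteq\varphi(D)$. By tightness, they are exactly $\varphi(D)$.

\begin{lemma}\label{lem:withdraw}
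The mechanism $h$ implements $\varphi^-$, and $h\neq TTC^\varphi$.
\end{lemma}

\begin{proof}
\emph{Guarantees and efficiency.} Only critical profiles need checking. Each agent in $\varphi(D)$ receives his favorite object in $O$ or in $O-a$. He thus receives an object at least as good as some member of every nonempty set other than $\{a\}$. For the remaining agents, the argument showing that $TTC^\varphi$ honors $\varphi$ applies unchanged. So $h$ honors $\varphi^-$.

Suppose that every agent weakly prefers $y$ to $h(R)$. The last agent on the path points to $a$, so he is outside $J$ and ranks $a$ first. He keeps $a$ at $y$. The other agents in $\varphi(D)$ hold their favorite objects in $O-a$, so they keep them too. The same then follows for each later cycle in turn. Hence $y=h(R)$.

\medskip
\emph{Incentives of $i$.} The graph $G(R)$ does not depend on $R_i$. If it has a cycle, then $i$ faces $TTC^\varphi$ whatever he reports. Suppose that it has none. We show that $i$ receives his favorite object in $O-a$ under every report. This holds by definition if he ranks $a$ first. Otherwise the outcome is $TTC^\varphi(R)$. Consider a cycle at the first step of that algorithm, and suppose that it avoids $i$. Then it avoids $a$, and by \emph{persistence} each of its objects $o$ points to $s(o)$. It is thus a cycle of $G(R)$, a contradiction. So $i$ belongs to a cycle at the first step and receives his first choice.

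\medskip
\emph{Incentives of $j\neq i$.} Fix $R_{-j}$. If $i$ does not rank $a$ first, or if $G(R)$ has a cycle that avoids $j$, then $j$ faces $TTC^\varphi$ whatever he reports. So suppose that $i$ ranks $a$ first and that no cycle avoids $j$.

If $j$'s report creates a cycle $Z$ in $G(R)$, then the outcome is $TTC^\varphi(R)$. We may execute $i\to a\to i$ first, after which $Z$ is a cycle of the algorithm. Therefore,
\begin{equation}\label{eq:own}
\text{if $R$ is not critical, then $j$ receives the object he points to in $G(R)$.}
\end{equation}
Whether the path from $b$ reaches $j$ does not depend on $R_j$. There are two cases.

\textbf{Case One}: the path from $b$ reaches $j$. If $R$ is critical, then $j$ is on the path and receives the object he points to. By (\ref{eq:own}), the same holds if $R$ is not critical. So $j$ always receives his favorite object in $O$ (if $j\notin J$) or in $O-a$ (if $j\in J$), and he cannot gain by misreporting.

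\textbf{Case Two}: the path from $b$ ends at $a$ without reaching $j$. Then the path, and its set $D$ of objects, do not depend on $R_j$. Let $h'(R_j)$ be the object that $j$ receives if we make the assignments along this path and then continue $TTC^\varphi$, whether or not $R$ is critical. By Lemma~\ref{lem:ttc}, applied to the remaining agents and objects, $j$ cannot manipulate $h'$. It suffices to show that $h_j(R)=h'(R_j)$ for every $R_j$.

This is the definition of $h$ if $R$ is critical. Otherwise, $j$ lies on a cycle $Z$ of $G(R)$. Every vertex of $Z$ leads to $j$, so $Z$ is disjoint from the path. After the assignments along the path, each object $o$ of $Z$ is still owned by $s(o)$, by \emph{persistence}. Since $a\in D$, each agent of $Z$ points to the same object as in $G(R)$. So $Z$ is a cycle of the continuation, and $h'(R_j)$ is the object to which $j$ points in $G(R)$. By (\ref{eq:own}), this is $h_j(R)$.

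\medskip
\emph{Difference from $TTC^\varphi$.} Choose $o\neq a$ with $s(o)\notin J$. Let the agents in $J$ rank $o$ first, and let all others rank $a$ first. Every path of $G(R)$ leads to $a$, so $R$ is critical. Agent $i$ receives $a$ under $TTC^\varphi$ but not under $h$.
\end{proof}

\subsection{Reduced problems}
Next, we move the construction from the first step of the algorithm to later steps.

Let $f$ implement a guarantee map $\varphi$, which need not be tight. Let $A\neq O$ be tight for $\varphi$, and let $S=\varphi(A)$. The \emph{reduced problem} has agents $N\setminus S$, objects $O\setminus A$, and the guarantee map
\[
(\varphi/A)(B)\equiv\varphi(A\cup B)\setminus S\qquad(B\subseteq O\setminus A).
\]
Fix a bijection $\mu:S\to A$. Fix also a partial profile $R^*_S$ at which each $i\in S$ ranks $A$ on top and $\mu(i)$ first. Whenever $R_S=R^*_S$, the agents in $S$ receive the objects in $A$ under $f$. By \emph{Pareto efficiency}, they receive them according to $\mu$.

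For a mechanism $g$ of the reduced problem, define $f[g]$ as follows. If $R_S\neq R^*_S$, then $f[g](R)=f(R)$. If $R_S=R^*_S$, then $f[g]$ assigns $A$ according to $\mu$, and applies $g$ to the other agents' rankings of $O\setminus A$. Distinct mechanisms $g$ give distinct mechanisms $f[g]$. If $A=\emptyset$, then $f[g]=g$.

\begin{lemma}\label{lem:reduce}
(i) If $g$ implements $\varphi/A$, then $f[g]$ implements $\varphi$.
(ii) If $f$ is \textbf{non-bossy}, then some \textbf{non-bossy} mechanism implements $\varphi/A$.
\end{lemma}

\begin{proof}
(i) At every profile, each agent in $S$ has the same allotment under $f[g]$ as under $f$. An agent outside $S$ faces either $f$ or $g$, and his report does not affect which. So $f[g]$ is \emph{strategy-proof}. It is \emph{Pareto efficient} because, when $R_S=R^*_S$, the agents in $S$ receive their first choices and $g$ is \emph{Pareto efficient}. Finally, if $j\in\varphi(B)\setminus S$, then $j\in(\varphi/A)(B\setminus A)$. So $g$ gives $j$ an object at least as good as some member of $B\setminus A$. Hence $f[g]$ honors $\varphi$.

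(ii) Extend each ranking of $O\setminus A$ by placing $A$ at the bottom in a fixed order. Apply $f$ to these rankings and $R^*_S$, and keep the allotments of $N\setminus S$. This mechanism inherits \emph{strategy-proofness}, \emph{non-bossiness}, and \emph{Pareto efficiency} from $f$. Let $j\in(\varphi/A)(B)$. If $j$ ranked $A\cup B$ on top, $f$ would give him an object in $A\cup B$, and hence in $B$. By the \emph{strategy-proofness} of $f$, his allotment is at least as good as that object.
\end{proof}

\begin{lemma}\label{lem:weaker}
Let $\varphi$ be tight, and let $\psi\subseteq\varphi$ be a guarantee map with $\psi\neq\varphi$. Then at least two mechanisms implement $\psi$.
\end{lemma}

\begin{proof}
Let $B$ be a minimal set with $\psi(B)\neq\varphi(B)$. Then $B\neq\emptyset$ and $B\neq O$. Choose $a\in B$, and let $A=B-a$. By minimality, $\psi(A)=\varphi(A)$. Thus $A$ is tight for both maps, and the reduced problem has at least two agents. The map $\varphi/A$ is tight, and $\psi/A\subseteq\varphi/A$. Since $\varphi(A)\subseteq\psi(B)\subsetneq\varphi(B)$, we have $\psi(B)=\varphi(A)$, that is, $(\psi/A)(\{a\})=\emptyset$.

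Construct $h$ from $\varphi/A$ and $a$ as in Section~\ref{sec:withdraw}. By Lemma~\ref{lem:withdraw}, $h$ and $TTC^{\varphi/A}$ are distinct and both implement $\psi/A$. The mechanism $f=TTC^\varphi$ implements $\psi$. By Lemma~\ref{lem:reduce}(i), so do the distinct mechanisms $f[h]$ and $f[TTC^{\varphi/A}]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(b)}
Lemma~\ref{lem:weaker} covers the bounds that are weakenings of a tight bound. To reach the others, we use the theorem of \citet{pycia2017} that every \emph{group strategy-proof} and \emph{Pareto efficient} mechanism is a trading cycles mechanism. In the first round of such a mechanism, each object has an owner or a broker. With at least four agents, at most one object is brokered, and its broker owns nothing. We need only the following consequence.

\begin{fact}[\citealp{pycia2017}]
Let $n\geq4$, and let $f$ be \textbf{group strategy-proof} and \textbf{Pareto efficient}. For each object $o$, with at most one exception, there is an agent $w(o)$ who receives $o$ whenever he ranks it first. If there is an exceptional object $a$, then there is an agent $k$, different from every $w(o)$, with the following property. For each $o\neq a$, whenever $k$ ranks $o$ first and $w(o)$ ranks $a$ first, both receive their first choices.
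\end{fact}

We prove the following statement by induction on $n$. By Lemma~\ref{lem:bound}, it implies part~(b).
\begin{quote}
If a \emph{non-bossy} mechanism $f$ is the only mechanism that implements $\psi$, then $\psi$ is tight.
\end{quote}
It is enough to find a tight map $\varphi^*$ with $\varphi_f\subseteq\varphi^*$. Indeed, we then have $\psi\subseteq\varphi^*$, and Lemma~\ref{lem:weaker} gives $\psi=\varphi^*$.

\medskip\noindent\textbf{\textit{Induction basis.}}
Let $n\leq3$. For $n\leq2$, the existence of $\varphi^*$ is immediate from (\ref{eq:count}). For $n=3$, first enlarge $\varphi_f(B)$ to a set $\varphi^*(B)$ of two agents, for each pair $B$ of objects. If $\varphi_f(\{o\})\neq\emptyset$, keep this value. Otherwise, let $\varphi^*(\{o\})$ consist of one agent who belongs to $\varphi^*(B)$ for both pairs $B$ that contain $o$. Such an agent exists, since any two pairs among three agents intersect.

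\medskip\noindent\textbf{\textit{Induction step.}}
Let $n\geq4$. Since $\psi\subseteq\varphi_f$, the mechanism $f$ is also the only one that implements $\varphi_f$.

Let $o$ be an object that is not exceptional. By \emph{strategy-proofness} and (\ref{eq:count}), $\varphi_f(\{o\})=\{w(o)\}$, so $\{o\}$ is tight for $\varphi_f$. By Lemma~\ref{lem:reduce}(i), at most one mechanism implements $\varphi_f/\{o\}$. By Lemma~\ref{lem:reduce}(ii), a \emph{non-bossy} one does. By the induction hypothesis, $\varphi_f/\{o\}$ is tight. Hence every set that contains $o$ is tight for $\varphi_f$.

If there is no exceptional object, we take $\varphi^*=\varphi_f$. Otherwise, every set except possibly $\{a\}$ is tight for $\varphi_f$. If $\{a\}$ is tight as well, we again take $\varphi^*=\varphi_f$. So suppose that $\varphi_f(\{a\})=\emptyset$, and let $o\neq a$. When $k$ ranks $o$ first and $w(o)$ ranks $a$ first, no third agent can obtain $a$ or $o$. Thus $\varphi_f(\{a,o\})\subseteq\{k,w(o)\}$, and equality holds because $\{a,o\}$ is tight. It follows that $k\in\varphi_f(B)$ for every $B\supsetneq\{a\}$. Setting $\varphi^*(\{a\})=\{k\}$, and $\varphi^*=\varphi_f$ elsewhere, therefore gives a tight guarantee map that contains $\varphi_f$.

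This proves part~(b). The last sentence of Theorem~\ref{thm:main} follows from parts (a) and (b) and Lemma~\ref{lem:ttc}. \qed

\section{Relation to queuewise rationality}\label{sec:qr}
We return to multi-center problems. Theorem~\ref{thm:main} shows that \emph{queuewise rationality} cannot be weakened if it is the only property that refers to priorities. Theorem~3 of \citet{chengfeng2025} asserts that it can be weakened to the \emph{center lower bound} once \emph{internal fairness} is imposed, along with \emph{strategy-proofness} and \emph{pair efficiency}. The proof is omitted there. The following example shows that the assertion fails.

\begin{example}\label{ex:counter}
Let $N_c=\{1,2\}$, $O_c=\{a,b\}$, $1\succ_c2$, $N_{c'}=\{3\}$, and $O_{c'}=\{d\}$. Suppose that agents $1$ and $3$ rank $a$ first and that $d\mathbin{P_2}b$. In this event, give $a$ to agent~$3$, let agent~$1$ choose between $b$ and $d$, and give the last object to agent~$2$. At all other profiles, use $TTC$.

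This is the mechanism $h$ of Section~\ref{sec:withdraw} with $i=1$ and $J=\{2\}$, so it is \emph{strategy-proof} and \emph{Pareto efficient}. In the event above, agent~$1$ does not envy agent~$2$, agent~$3$ receives his first choice, and whoever receives $d$ prefers it to $b$. So $h$ is \emph{internally fair} and meets the \emph{center lower bound}. However, at
\[
R_1:a,b,d;\qquad R_2:d,a,b;\qquad R_3:a,d,b,
\]
we have $h(R)=(b,d,a)$ and $TTC(R)=(a,b,d)$. \hfill$\diamond$
\end{example}

No intermediate lower bound repairs the statement.

\begin{theorem}\label{thm:qr}
Consider a multi-center problem with $|C|\geq2$, and let $\lambda$ be a lower bound. Then $TTC$ is the only \textbf{strategy-proof}, \textbf{Pareto efficient}, and \textbf{internally fair} mechanism that meets $\lambda$ if and only if $\varphi_\lambda=\varphi^Q$. The same holds with \textbf{pair efficiency} in place of \textbf{Pareto efficiency}.
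\end{theorem}

By Lemma~\ref{lem:bound}, the condition $\varphi_\lambda=\varphi^Q$ makes $\lambda$ equivalent to \emph{queuewise rationality} for \emph{strategy-proof} mechanisms. With a single center, \emph{internal fairness} alone forces the serial dictatorship, which is $TTC$. Together with Example~\ref{ex:bounds}, this gives the exact scope of the earlier statement.

\begin{corollary}
\textbf{Strategy-proofness}, \textbf{pair efficiency}, \textbf{internal fairness}, and the \textbf{center lower bound} characterize $TTC$ if and only if there is one center or every center has one member.
\end{corollary}

\subsection{Proof of Theorem~\ref{thm:qr}}
Sufficiency follows from Theorem~\ref{thm:main}(a). For necessity, suppose that $TTC$ meets $\lambda$ and that $\psi\equiv\varphi_\lambda$ differs from $\varphi^Q$. By (\ref{eq:count}), $\varphi^Q$ is the guarantee map of $TTC$, so $\psi\subseteq\varphi^Q$. We find an \emph{internally fair} mechanism other than $TTC$ that implements $\psi$.

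Let $B$ be a minimal set with $\psi(B)\neq\varphi^Q(B)$. Let $i\in\varphi^Q(B)\setminus\psi(B)$, and let $c$ be the center of $i$. For each $o\in B$, we have $i\notin\psi(B-o)=\varphi^Q(B-o)$. Hence $B\subseteq O_c$, and $i$ is the $|B|$-th agent of $c$. Choose $a\in B$, and let $A=B-a$. The set $S=\varphi^Q(A)$ consists of the members of $c$ with higher priority than $i$.

The reduced problem is again a multi-center problem, and $\varphi^Q/A$ is its \emph{queuewise rationality} map. In it, $i$ is the first agent of $c$, and the other centers are intact. Construct $h$ from $\varphi^Q/A$ and $a$, taking as $J$ the members of $c$ with lower priority than $i$. This choice is allowed, because $s(o)\notin J$ for each object $o$ of another center.

\begin{claim}\label{claim:fair}
The mechanism $h$ is \emph{internally fair} in the reduced problem.
\end{claim}

\begin{proof}[Proof of Claim~\ref{claim:fair}]
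Only critical profiles need checking. The agents served first form the set $(\varphi^Q/A)(D)$, which is an initial segment of each center's priority. Let $j$ have higher priority than $j'$ in some center.

If $j$ is not among the agents served first, then neither is $j'$. Both are served by the continuation of $TTC$, and $j$ does not envy $j'$. If $j$ is among them and is not a member of $c$, then he receives his first choice in the reduced problem. If $j$ is among them and is a member of $c$, then he receives his favorite object other than $a$. Object $a$ goes to an agent outside $J\cup\{i\}$, who belongs to another center. In no case does $j$ envy $j'$.
\end{proof}

As in the proof of Lemma~\ref{lem:weaker}, $TTC[h]$ and $TTC[TTC^{\varphi^Q/A}]$ are distinct, and both implement $\psi$. Both are \emph{internally fair}. Indeed, when $R_S=R^*_S$, the agents in $S$ receive their first choices, no agent outside $S$ has priority over any of them, and the other agents are served by an \emph{internally fair} mechanism. At least one of the two mechanisms differs from $TTC$. \qed

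\section{Relation to local fairness}\label{sec:local}
We now let an agent appear on the lists of several centers, and we drop the requirement that a list be as long as the center's set of objects. To run TTC, each list is \emph{completed} by appending the unlisted agents in some order. Each object is owned by the first unassigned agent on the completed list of its center. This is the priority-based TTC of \citet{abdulkadiroglu2003}.

Lower bounds look at one agent at a time, and most notions of justified envy look at two. To cover all such properties, define a \emph{pattern} to be a set $K$ of agents together with preferences $R_K$ and allotments $y_K$ for them. A mechanism $f$ \emph{exhibits} the pattern if $f_K(R)=y_K$ for some profile $R$ that extends $R_K$. A property is \emph{$k$-local} if it consists in not exhibiting any pattern from a given collection of patterns with $|K|\leq k$. The collection may depend on the priorities in any way.

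Meeting a lower bound is $1$-local. \emph{Pair efficiency}, \emph{internal fairness}, and the absence of justified envy are $2$-local. A conjunction of $k$-local properties is $k$-local. By Theorem~\ref{thm:main}(a), a $1$-local property characterizes TTC in multi-center problems of any size. Overlapping lists change this completely.

\begin{theorem}\label{thm:local}
Let $k\geq1$ and $n\geq3k+5$. There are centers and lists, with each agent on at most two lists, such that the following holds for every completion of the lists. Some \textbf{group strategy-proof} and \textbf{Pareto efficient} mechanism, different from the priority-based TTC, satisfies every $k$-local property that the priority-based TTC satisfies.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:local}}
Let $m=k+1$ and $\ell=n-2m-2$, so that $\ell\geq m$. The agents are $i$, $j$, $p_1,\dots,p_m$, $q_1,\dots,q_m$, and $u_1,\dots,u_\ell$. The objects are $a$, $b_1,\dots,b_m$, $d_1,\dots,d_m$, and a set $E$ of $\ell+1$ further objects. The centers are as follows.
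\begin{center}
\begin{tabular}{|l|l|}
\hline
Objects of the center & List of the center\\\hline
$\{b_r\}$, for $r=1,\dots,m$ & $p_r,\ q_r$\\
$\{d_r\}$, for $r=1,\dots,m$ & $p_r,\ u_r$\\
$\{a\}$ & $q_1,\dots,q_m,\ i,\ j$\\
$E$ & $j,\ i,\ u_1,\dots,u_\ell$\\\hline
\end{tabular}
\end{center}
Fix any completion, and let $f$ be the priority-based TTC.

Define $g$ by changing the ownership structure of $f$ in one respect. At partial allocations that assign $b_r$ to $q_r$ for every $r$, agents $i$ and $j$ swap places on the list of $a$. \emph{Persistence} still holds. While some $q_r$ is unassigned, the change plays no role. Once all of them are assigned, it is settled which of the two lists applies. By Lemma~\ref{lem:ttc}, $g$ is \emph{group strategy-proof} and \emph{Pareto efficient}.

Suppose that each $p_r$ ranks $d_r$ first, each $q_r$ ranks $b_r$ first, and $i$ and $j$ rank $a$ first. Then $f$ gives $a$ to $i$, while $g$ gives it to $j$. So $g\neq f$.

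It remains to show that $f$ exhibits every pattern with at most $k$ agents that $g$ exhibits. Let $|K|\leq k$, let $R$ be a profile, and let $x=g(R)$. We need a profile $R'$ with $R'_K=R_K$ and $f_K(R')=x_K$. We may assume that $x\neq f(R)$.

\medskip\noindent\textbf{\textit{The run of $g$.}}
Run both algorithms at $R$, executing the same cycles, until the ownership structures first disagree. At that point each $q_r$ holds $b_r$, and $a$, $i$, and $j$ are unassigned. An object can leave only together with its owner. So no object of $E$ has left, because $j$ remains, and each $p_r$ has left, because $b_r$ has. Thus the $2m$ agents $p_r,q_r$ have left with the $2m$ objects $b_r,d_r$, and nobody else has left. In particular, each $p_r$ holds one of $d_1,\dots,d_m$.

Since $u_r$ remains, $d_r$ pointed to $p_r$ when it left. A cycle containing some $p_r$ therefore contained only agents from $p_1,\dots,p_m$. Consequently, each $q_r$ left in the cycle $q_r\to b_r\to q_r$, after $p_r$ had left.

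If the favorite remaining object of $j$ were in $E$, he would take it under both mechanisms, and the ownership structures would agree from then on. So it is $a$. Under $g$, agent $j$ takes $a$, and then $i,u_1,\dots,u_\ell$ choose from $E$ in this order.

\medskip\noindent\textbf{\textit{A matching run of $f$.}}
Since $|K|<m$, there is $r\leq m$ such that none of $p_r,q_r,u_r$ is in $K$. Obtain $R'$ from $R$ by changing only these three preferences:
\[
R'_{p_r}:b_r,\dots;\qquad R'_{u_r}:x_{p_r},\dots;\qquad R'_{q_r}:x_{u_r},\dots
\]
Run $f$ at $R'$. First execute $p_r\to b_r\to p_r$. Object $d_r$ now points to $u_r$. Next, execute the cycles of the common run above in their original order, with $u_r$ in the place of $p_r$, and skipping the cycle of $q_r$. Each of them is a cycle when its turn comes. Its objects have the required owners, and its agents point as required because the only additional object that may be missing is $b_r$.

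The remaining objects are $a$ and $E$, and $a$ points to $q_r$. Execute the cycle
\[
j\to a\to q_r\to x_{u_r}\to j.
\]
Finally, $i$ and the agents $u_s$ with $s\neq r$ choose in order from $E-x_{u_r}$. Each chooses his allotment at $x$. Hence $f(R')$ agrees with $x$ for all agents other than $p_r,q_r,u_r$, and in particular on $K$. \qed

\section{Conclusion}\label{sec:con}
Whether a lower bound characterizes a \emph{non-bossy} mechanism is decided by a count: each set of objects must be guaranteed to as many agents as it has members. We end with an application of this test and with the case it leaves open.

\subsection{Imbalanced centers}
\citet{chengfeng2025} ask about centers with unequal numbers of agents and objects. Keep $|N|=|O|$ and disjoint centers, but allow $|N_c|\neq|O_c|$. \emph{Queuewise rationality} then guarantees a set $A\neq O$ to the set $L(A)$ formed by the first $\min\{|A\cap O_c|,|N_c|\}$ agents of each center $c$. If some center has $|N_c|<|O_c|$ and $|N_c|\leq n-2$, then a set of $|N_c|+1$ of its objects is not tight.

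Now fix a network-wide waiting list of all agents. Let $\varphi(A)$ consist of $L(A)$ and the first $|A|-|L(A)|$ agents on this list who are outside $L(A)$. Adding an object to $A$ either leaves $L(A)$ unchanged and adds one place for the waiting list, or adds one agent to $L(A)$ and leaves the number of such places unchanged. In both cases, no agent drops out of $\varphi(A)$. So $\varphi$ is a tight guarantee map.

By Lemma~\ref{lem:weaker}, \emph{queuewise rationality} alone characterizes no mechanism when a center as above exists. By Theorem~\ref{thm:main}(a), exactly one \emph{strategy-proof} and \emph{pair efficient} mechanism honors $\varphi$. The same construction contains house allocation with existing tenants \citep{abdulkadiroglu1999}: each tenant forms a center with his house, the vacant houses form a center without agents, and the newcomers form a center without objects.

\subsection{Bossy mechanisms}
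Theorem~\ref{thm:main} does not cover a lower bound for which all \emph{strategy-proof} and \emph{Pareto efficient} mechanisms that meet it are bossy. Such a bound is not contained in any tight one. We do not know whether it can be met by exactly one such mechanism. Our proof uses \emph{non-bossiness} only to apply the Fact of \citet{pycia2017} in the original problem and its reductions.

\begin{thebibliography}{99}
\bibitem[Abdulkadiro\u{g}lu and S\"onmez(1999)]{abdulkadiroglu1999}
Abdulkadiro\u{g}lu, A. and T. S\"onmez (1999): ``House allocation with existing tenants,'' \emph{Journal of Economic Theory}, 88, 233--260.

\bibitem[Abdulkadiro\u{g}lu and S\"onmez(2003)]{abdulkadiroglu2003}
Abdulkadiro\u{g}lu, A. and T. S\"onmez (2003): ``School choice: A mechanism design approach,'' \emph{American Economic Review}, 93, 729--747.

\bibitem[Cheng and Feng(2025)]{chengfeng2025}
Cheng, Y. and D. Feng (2025): ``On fairness of multi-center allocation problems,'' arXiv:2509.21812, version of March 2026.

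\bibitem[Ekici(2024a)]{ekici2024a}
Ekici, \"O. (2024a): ``Pair-efficient reallocation of indivisible objects,'' \emph{Theoretical Economics}, 19, 551--564.

\bibitem[Ekici(2024b)]{ekici2024b}
Ekici, \"O. (2024b): Paper introducing multi-center allocation problems, cited as reported by Cheng and Feng (2025).

\bibitem[Ekici and Yenmez(2026)]{ekiciyenmez2026}
Ekici, \"O. and M.~B. Yenmez (2026): ``Minimally rational reallocation of objects,'' arXiv:2609.28174.

\bibitem[Feng and Coreno(2026)]{fengcoreno2026}
Feng, D. and J. Coreno (2026): ``Breaking ties among equals: Serial and sequential dictatorships in house allocation,'' arXiv:2407.14101.

\bibitem[Grigoryan and M\"oller(2023)]{grigoryan2023}
Grigoryan, A. and M. M\"oller (2023): ``A theory of auditability for allocation mechanisms,'' working paper.

\bibitem[Hashimoto(2018)]{hashimoto2018}
Hashimoto, K. (2018): ``Strategy-proofness and identical preferences lower bound in allocation problem of indivisible objects,'' \emph{Economic Theory}, 65, 1045--1078.

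\bibitem[Ma(1994)]{ma1994}
Ma, J. (1994): ``Strategy-proofness and the strict core in a market with indivisibilities,'' \emph{International Journal of Game Theory}, 23, 75--83.

\bibitem[Morrill(2015)]{morrill2015}
Morrill, T. (2015): ``Making just school assignments,'' \emph{Games and Economic Behavior}, 92, 18--27.

\bibitem[Moulin(1990)]{moulin1990}
Moulin, H. (1990): ``Uniform externalities: Two axioms for fair allocation,'' \emph{Journal of Public Economics}, 43, 305--326.

\bibitem[P\'apai(2000)]{papai2000}
P\'apai, S. (2000): ``Strategyproof assignment by hierarchical exchange,'' \emph{Econometrica}, 68, 1403--1433.

\bibitem[Pycia and \"Unver(2017)]{pycia2017}
Pycia, M. and M.~U. \"Unver (2017): ``Incentive compatible allocation and exchange of discrete resources,'' \emph{Theoretical Economics}, 12, 287--329.

\bibitem[Satterthwaite and Sonnenschein(1981)]{satterthwaite1981}
Satterthwaite, M.~A. and H. Sonnenschein (1981): ``Strategy-proof allocation mechanisms at differentiable points,'' \emph{Review of Economic Studies}, 48, 587--597.

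\bibitem[Shapley and Scarf(1974)]{shapley1974}
Shapley, L. and H. Scarf (1974): ``On cores and indivisibility,'' \emph{Journal of Mathematical Economics}, 1, 23--37.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:bound}}
Suppose that $f$ honors $\varphi_\lambda$. Given $R$ and $i$, let $A=\{o\mid o\mathbin{R_i}\lambda_i(R_i)\}$. Then $i\in\varphi_\lambda(A)$. So $f_i(R)$ is at least as good as some object in $A$, and hence at least as good as $\lambda_i(R_i)$.

Conversely, suppose that $f$ is \emph{strategy-proof} and meets $\lambda$. Let $i\in\varphi_\lambda(A)$, and let $R'_i$ satisfy $\{o\mid o\mathbin{R'_i}\lambda_i(R'_i)\}\subseteq A$. For each $R$, the object $f_i(R'_i,R_{-i})$ lies in $A$, and $f_i(R)\mathbin{R_i}f_i(R'_i,R_{-i})$. Hence $i\in\varphi_f(A)$. \qed

\subsection{Proof of Lemma~\ref{lem:ttc}}
\emph{Order of execution.} Two distinct cycles present at the same step are disjoint. By \emph{persistence}, each remains a cycle after the other is executed, and executing both gives the same partial allocation in either order. By induction on the number of unassigned agents, all orders of execution give the same outcome.

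\emph{Strategy-proofness and non-bossiness.} Fix $i$ and $R_{-i}$. Execute cycles that avoid $i$ for as long as one exists. The partial allocation reached in this way does not depend on $R_i$. At it, the path from every unassigned object leads to $i$. So $i$ receives his favorite object in a set that does not depend on his report. The cycle that he closes, and all later steps, depend on his report only through that object.

\emph{Pareto efficiency.} Suppose that every agent weakly prefers $y$ to the outcome. The agents in the first cycle receive their first choices, so they have the same objects at $y$. The agents in each later cycle receive their favorite objects among those left by the earlier cycles. By induction, they too have the same objects at $y$. \qed

\end{document}
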